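\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\nA}{|\mathcal A|}
\newcommand{\E}{\mathbf E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\lsoft}{\ell^{\mathrm{soft}}}
\newcommand{\lgap}{\ell^{\mathrm{gap}}}
\newcommand{\Dsoft}{\mathbb D_{\mathrm{soft}}}
\newcommand{\Dgap}{\mathbb D_{\mathrm{gap}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\kl}{kl}

\title{Feedback-Based Tree Search\\ When Only One Policy Is Representable and Covered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
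\maketitle

\begin{abstract}
Feedback-based tree search trains a policy by searching from sampled states and using the results to refine the leaf evaluator. The sample complexity bound of Jiang, Ekwedike and Liu (2018) requires a value class that approximates the value of every candidate policy, a policy class that is nearly closed under improvement, and a sampling distribution that covers every policy. We give a variant that needs none of the three. It has no value function. Instead, its rollouts are corrected by the log-probabilities of the policy being fitted. We prove that if the class approximates the entropy-regularized optimal policy, and the sampling distribution covers that one policy, then each iteration halves the divergence from it, up to approximation and sampling error. The result holds for general policy classes and stochastic transitions, with polynomially many calls to a simulator and a regression subroutine. An analogous bound holds for an unregularized optimal policy when near-ties are rare. When all policies are covered, ties are harmless and the guarantee extends to self-play.
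\end{abstract}

\section{Introduction}
Several successful game-playing programs alternate between tree search and supervised learning: a network guides the search, and the search produces training data for the network \citep{silver2017,anthony2017}. \citet{jiang2018} formalized this loop for discounted Markov decision processes (MDPs) as \emph{feedback-based tree search}. Their algorithm uses a value class $\bar{\mathcal F}$, a class $\bar\Pi_{\det}$ of deterministic policies, sampling distributions $\rho_0$ and $\rho_1$, and searches of depth $d$. For two actions and large enough samples, their Theorem~1 states that with high probability
\begin{equation}
\|V^*-V^{\pi_K}\|_{1,\nu}\le B_\gamma\bigl[B'_\gamma\,\mathbb D_0+\mathbb D_1^d\bigr]+\gamma^{Kd}\|V^*-V^{\pi_0}\|_\infty+\epsilon,
\label{eq:old}
\end{equation}
where $B_\gamma$ and $B'_\gamma$ are concentrability coefficients and
\[
\mathbb D_0=\max_{\pi\in\bar\Pi_{\det}}\min_{f\in\bar{\mathcal F}}\|f-V^\pi\|_{1,\rho_0},\qquad
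\mathbb D_1^d=\max_{\pi\in\bar\Pi_{\det}}\min_{\pi'\in\bar\Pi_{\det}}\|T^dV^\pi-T_{\pi'}V^\pi\|_{1,\rho_1}.
\]

Every quantity in the first term of \eqref{eq:old} is a worst case over policies. One poor policy with a complicated value function makes $\mathbb D_0$ large. One whose improvement leaves the class makes $\mathbb D_1^d$ large. One that visits states missed by $\rho_1$ makes $B_\gamma$ infinite. In this paper we show that it is enough to make assumptions about the policy that is to be learned.

\medskip\noindent\textbf{Main Contributions.} An ordinary rollout estimates the value of the rollout policy. If the optimality gap of each action is added back to its reward, the rollout estimates the \emph{optimal} value, whichever policy generated it. The log-probabilities of a softmax policy are a guess at these gaps. We therefore fit a policy so that rollouts corrected by its own log-probabilities have the same mean after every root action, while keeping it close to the previous policy. Our results are as follows.
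\begin{enumerate}
\item Theorem~\ref{thm:main} has the form of \eqref{eq:old}, but $\mathbb D_0$ is absent, $\mathbb D_1^d$ is replaced by the error in approximating one fixed function, and $B_\gamma$ is replaced by the square root of the coefficient of one policy. It allows any finite action set and makes no assumption on the accuracy of a search routine. The class is accessed only through regression. To our knowledge, this is the first polynomial guarantee for general policy classes in stochastic MDPs that assumes only that a regularized optimal policy is representable and covered.
\item Under the coverage assumption of \citet{jiang2018}, it suffices to approximate $Q^*$ up to an arbitrary function of the state, with no regularization bias and no condition on ties (Theorem~\ref{thm:all}). No algorithm can achieve this when only one optimal policy is covered (Proposition~\ref{prop:ties}).
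\item Theorem~\ref{thm:all} extends to self-play in turn-based games (Theorem~\ref{thm:game}), a setting that \citet{jiang2018} left for future work.
\end{enumerate}

\section{Related Work}
\citet{efroni2019} pointed out that \eqref{eq:old} does not give convergence to optimality even without noise, and proved maximum-norm bounds for policy iteration with lookahead. \citet{winnicki2021} treated linear approximation, with an error term that is a supremum over the policies encountered. Conservative policy iteration and policy search by dynamic programming need to cover only one policy, but rely on closure under improvement \citep{kakade2002,bagnell2003,scherrer2014}. The closest algorithm to ours is that of \citet{gao2025}, which regresses log-probability ratios at a root state on differences of rollouts and has no critic. Its analysis also assumes approximate closure. Our candidate policy enters the whole rollout as well as the root, and this is what removes that assumption.

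Results without closure mostly require value functions. Given a simulator with resets, \citet{mhammedi2024} learn under $Q^*$-realizability and all-policy coverability, without being given a sampling distribution. Their oracle-efficient method needs the stronger pushforward coverability, and either a gap or realizability of every $V^\pi$. Offline methods reach single-policy coverage by assuming both a value class and a class of density ratios or multipliers \citep{zhan2022,chen2022,uehara2023}. We take from them the use of regularization or gaps to handle ties. Realizability of a regularized optimal policy has been exploited for deterministic transitions \citep{xie2024} and for linear softmax classes \citep{foster2025}.

For policy classes alone, \citet{krishnamurthy2025} prove exponential lower bounds when the learner has only a simulator or only a sampling distribution. With both, they give a positive agnostic result for block MDPs under pushforward concentrability. \citet{li2026} shows that with only a sampling distribution, exponentially many samples are needed even if the class contains an optimal policy and every policy is covered. These lower bounds do not apply here, because we use both kinds of access and our class carries information about action gaps.

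Several of our ingredients are known. The corrected rollout is reward shaping \citep{ng1999} and path consistency \citep{nachum2017}. Modeling only the gaps goes back to \citet{murphy2003} and \citet{robins2004}. Estimating a square from two independent samples is due to \citet{baird1995}. \citet{liu2024} observed that a log-likelihood term can act as pessimism, and \citet{foster2024} bound the loss in imitation learning by a divergence between trajectory laws. The new step is the contraction in Lemma~\ref{lem:contract}.

\section{Problem Formulation}
The MDP has a Borel state space $\mathcal S$, a finite action set $\mathcal A$ with $\nA\ge2$, rewards $r(s,a)\in[0,\Rmax]$, a kernel $p(\cdot\,|\,s,a)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\nu$. Put $H=1/(1-\gamma)$ and $\Vmax=H\Rmax$. Policies are stationary and may be randomized. We write
\[
(T_aV)(s)=r(s,a)+\gamma\int V(s')\,p(ds'|s,a),\qquad TV=\max_aT_aV,\qquad Q^*(s,a)=(T_aV^*)(s),
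\]
and $T_\pi$ for the average of $T_a$ under $\pi$. By $\pi^*$ we mean a deterministic policy that maximizes $Q^*(s,\cdot)$ at every state. The learner can sample from $\nu$ and from a distribution $\rho_1$. It can call a simulator at any state it has seen, and a call returns the reward and a next state. We assume that all suprema below are measurable and that the minima computed by the algorithm are attained.

Let $P_\pi$ be the state transition kernel of $\pi$. The \emph{occupancy measure} $\omega^\pi=\sum_{t\ge0}\gamma^t\nu P_\pi^t$ has mass $H$. For a bounded function $c$ on $\mathcal S\times\mathcal A$, let $J_c(\pi)$ be the expected discounted sum of $c$ under $\pi$, starting from $\nu$. Let $Q_c^\mu(s,a)$ be the expected discounted sum of $c$ when we start with $(s,a)$ and then follow $\mu$. Thus $\|V^*-V^\pi\|_{1,\nu}=J_r(\pi^*)-J_r(\pi)$. We use the performance difference identity \citep{kakade2002}:
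\begin{equation}
J_c(\pi)-J_c(\mu)=\int\sum_a\bigl[\pi(a|s)-\mu(a|s)\bigr]\,Q_c^\mu(s,a)\,\omega^\pi(ds).
\label{eq:pdl}
\end{equation}

Fix a temperature $\lambda>0$. The map $V\mapsto\lambda\log\sum_a\exp(T_aV/\lambda)$ is a $\gamma$-contraction; call its fixed point $V_\lambda^*$. Our two \emph{targets} are
\[
\lsoft(s,a)=\frac{(T_aV_\lambda^*)(s)-V_\lambda^*(s)}{\lambda},\qquad
\lgap(s,a)=\frac{Q^*(s,a)-V^*(s)}{\lambda}.
\]
The policy $\pi_\lambda^*=\exp(\lsoft)$ is the entropy-regularized optimal policy. Both targets depend only on differences between actions. For example, a state component that evolves on its own, and affects nothing except through an additive reward, cancels from both of them. This is so however complicated its value function is.

Finally, $\softmax(g)$ is the policy with probabilities proportional to $e^{g(s,a)}$. For $u\in\mathbb R^{\mathcal A}$ with arithmetic mean $\bar u$, put $\spn(u)=\max_au_a-\min_au_a$ and $v(u)=\sum_a(u_a-\bar u)^2$. Then
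\begin{equation}
\tfrac12\spn(u)^2\le v(u)\le\sum_au_a^2,\qquad v(u)=\frac1{2\nA}\sum_{a,b}(u_a-u_b)^2.
\label{eq:v}
\end{equation}

\section{Feedback-Based Tree Search with Corrected Rollouts}
The algorithm takes a class $\bar\Pi$ of randomized policies, the temperature $\lambda$, a weight $B\ge1$, a sample size $N$ and a number of iterations $K\ge1$. Let $\mathcal H$ be the set of finite convex combinations of the functions $\log\pi$, $\pi\in\bar\Pi$. For any bounded $\ell$, the \emph{corrected reward} is
\[
c_\ell=r/\lambda-\ell .
\]
If $\ell(s,a)=[(T_aV)(s)-V(s)]/\lambda$ for a bounded $V$, then $\lambda c_\ell(s,a)=V(s)-\gamma\,\E[V(s')\,|\,s,a]$. The discounted sum telescopes, so
\begin{equation}
Q_{c_\ell}^\mu(s,a)=V(s)/\lambda\qquad\text{for every action $a$ and every policy $\mu$.}
\label{eq:tele}
\end{equation}
Both targets have this form. The algorithm, shown in Figure~\ref{alg}, has two phases.

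\medskip\noindent\textbf{Search Phase.} A \emph{rollout} of $\mu$ from $(s_0,a_0)$ draws an independent time $\tau$ with $\mathbf P(\tau=t)=(1-\gamma)\gamma^t$, follows $\mu$ after the first action, and returns the \emph{endpoint} $x=(s_\tau,a_\tau)$. It uses $H$ simulator calls on average. For every $c$, the quantity $Hc(x)$ is unbiased for $Q_c^\mu(s_0,a_0)$, so the same rollouts serve all candidates $\ell$. Each search tree consists of a root, two actions, and two rollouts per action.

\medskip\noindent\textbf{Fitting Phase.} With $\mu=\pi_k$, we approximately minimize
\[
\cL_\mu(\ell)=-J_\ell(\mu)+\cR_\mu(\ell),\qquad
\cR_\mu(\ell)=B\int v\bigl(Q^\mu_{c_\ell}(s,\cdot)\bigr)\,\rho_1(ds).
\]
The first term is the negative log-likelihood of the current policy's own trajectories. The second measures how much the corrected rollouts depend on the root action. The loss $\cL_\mu$ is a convex quadratic function of $\ell$.

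\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
Let $\pi_0$ be the uniform policy. For $k=0,\dots,K-1$, using fresh independent draws:
\begin{enumerate}[itemsep=2pt]
\item For $i=1,\dots,N$, draw a state from $\nu$ and an action from $\pi_k$, and run a rollout of $\pi_k$ from this pair. Call its endpoint $x_0^i$.
\item For $i=1,\dots,N$, draw a root $s^i\sim\rho_1$ and uniform actions $a^i,b^i$. Run two rollouts of $\pi_k$ from $(s^i,a^i)$, with endpoints $x_1^i,x_3^i$, and two from $(s^i,b^i)$, with endpoints $x_2^i,x_4^i$.
\item Form the empirical loss
\[
\hat\cL_k(\ell)=\frac1N\sum_{i=1}^N\Bigl\{-H\ell(x_0^i)+\frac{\nA BH^2}{2}\bigl[c_\ell(x_1^i)-c_\ell(x_2^i)\bigr]\bigl[c_\ell(x_3^i)-c_\ell(x_4^i)\bigr]\Bigr\}.
\]
\item Obtain $\ell_{k+1}\in\mathcal H$ from $\mathtt{Fit}$ (Assumption~\ref{as:fit}) and set $\pi_{k+1}=\softmax(\ell_{k+1})$.
\end{enumerate}}}
\caption{Feedback-Based Tree Search with Corrected Rollouts}
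\label{alg}
\end{figure}

\section{Assumptions}
We first bound the range and the capacity of the class.

\begin{assumption}[Policy Class]
\label{as:class}
Every $\pi\in\bar\Pi$ satisfies $\log\pi\ge-L$. For all $n$ and all pairs $x_1,\dots,x_n\in\mathcal S\times\mathcal A$, with independent uniform signs $\sigma_i$,
\[
\E\sup_{\pi\in\bar\Pi}\frac1n\sum_{i=1}^n\sigma_i\log\pi(x_i)\le L\sqrt{D/n}.
\]
\end{assumption}

For a finite class we may take $D=2\log|\bar\Pi|$. Another example comes from a class $\bar{\mathcal Q}$ of \emph{scores} $q:\mathcal S\times\mathcal A\to[0,\Vmax]$:
\begin{equation}
\bar\Pi=\{\softmax(q/\lambda):q\in\bar{\mathcal Q}\},\qquad L=\Vmax/\lambda+\log\nA.
\label{eq:scores}
\end{equation}
Here $\log\pi(a|s)$ is $\sqrt2/\lambda$-Lipschitz in the vector $q(s,\cdot)$. If the Rademacher averages of $\bar{\mathcal Q}$ are at most $\Vmax\sqrt{D'/n}$, the vector contraction inequality of \citet{maurer2016} gives $D=4\nA D'$ for every $\lambda$. One can take $D'$ to be a constant multiple of the pseudo-dimension of $\bar{\mathcal Q}$.

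\begin{assumption}[$\mathtt{Fit}$ Subroutine]
\label{as:fit}
One of the following is used.
\begin{itemize}
\item \emph{Exact fit} returns $\log\pi$ for a $\pi\in\bar\Pi$ that minimizes $\hat\cL_k(\log\pi)$.
\item \emph{Boosted fit} starts from any $g_0\in\mathcal H$. For $j=0,\dots,I-1$, it finds $g_j'\in\{\log\pi:\pi\in\bar\Pi\}$ minimizing the directional derivative $\nabla\hat\cL_k(g_j)[g_j'-g_j]$, and sets $g_{j+1}=g_j+\frac2{j+2}(g_j'-g_j)$. It returns $g_I$.
\end{itemize}
\end{assumption}

Boosted fit is the Frank--Wolfe method \citep[see][]{jaggi2013}. Each step minimizes a sum $\sum_iw_i\log\pi(x_i)$ over the $5N$ endpoints. Up to a constant, this sum equals $\sum_i|w_i|\,|\log\pi(x_i)-y_i|$, where $y_i=-L$ if $w_i\ge0$ and $y_i=0$ otherwise. So each step is a weighted version of the least absolute deviation regression used by \citet{jiang2018}. The resulting policy is a normalized geometric mixture of members of $\bar\Pi$, and it runs without a simulator.

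\begin{assumption}[Concentrability]
\label{as:conc}
Call a policy $\pi$ \emph{covered} if $\omega^\pi\le B\rho_1$. We assume that a single policy $\pi^\dagger$, specified in each result, is covered.
\end{assumption}

For comparison, \citet{jiang2018} let $A_m$ be the largest density of $\nu P_{\mu_1}\cdots P_{\mu_m}$ with respect to $\rho_1$, over all sequences of deterministic policies. They assume that $B_\gamma=\sum_m(m+1)\gamma^mA_m$ is finite. A randomized decision rule is a mixture of deterministic ones, so under their assumption \emph{every} policy is covered with $B=\sum_m\gamma^mA_m\le B_\gamma$. They also assume that the largest density $A_m'$ of $\rho_1P_{\mu_1}\cdots P_{\mu_m}$ with respect to $\rho_0$ is finite for each $m$.

Assumptions~\ref{as:class} and~\ref{as:fit} are in force from now on. We write
\[
W=\Rmax/\lambda+L,\qquad M=\nA BH^2W^2 .
\]

\section{Sample Complexity Analysis}
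If we could sample trajectories of $\pi^\dagger$, we would imitate it by minimizing
\[
\cK(\pi)=\int\kl\bigl(\pi^\dagger(\cdot|s)\,\|\,\pi(\cdot|s)\bigr)\,\omega^{\pi^\dagger}(ds),
\]
where $\kl$ is the Kullback--Leibler divergence. We will show that the algorithm decreases $\cK$ without such trajectories. The first lemma says that this is enough. Complete proofs are in the supplementary material.

\begin{lemma}[Divergence to Performance]
\label{lem:perf}
For every policy $\pi$, we have $J_r(\pi^\dagger)-J_r(\pi)\le\Vmax\sqrt{\cK(\pi)/2}$. If $\pi^\dagger$ is deterministic, we also have $J_r(\pi^\dagger)-J_r(\pi)\le\Vmax\,\cK(\pi)$.
\end{lemma}

The next lemma is the main step. It places no coverage requirement on the old policy or the new one.

\begin{lemma}[Loss to Divergence]
\label{lem:contract}
Suppose $\omega^{\pi^\dagger}\le\theta B\rho_1$ for some $\theta\in(0,1]$. For every policy $\mu$, every $\ell\in\mathcal H$ and every $\pi\in\bar\Pi$,
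\[
\cK\bigl(\softmax(\ell)\bigr)\le\frac\theta2\,\cK(\mu)+\bigl[\cL_\mu(\ell)-\cL_\mu(\log\pi)\bigr]+\cK(\pi)+2\cR_\mu(\log\pi).
\]
\end{lemma}

To see why, suppose that $\cR_\mu(\ell)=0$. By \eqref{eq:pdl}, the policies $\pi^\dagger$ and $\mu$ then collect the same corrected reward. Hence the log-likelihoods $J_\ell(\pi^\dagger)$ and $J_\ell(\mu)$ differ by $[J_r(\pi^\dagger)-J_r(\mu)]/\lambda$. This number is unknown, but it does not depend on $\ell$. Among such candidates, imitating our own trajectories is therefore the same as imitating $\pi^\dagger$. For general $\ell$, the discrepancy is at most $\sqrt{\theta\,\cK(\mu)\,\cR_\mu(\ell)}$, which shrinks as $\mu$ improves.

The last two terms in Lemma~\ref{lem:contract} are approximation errors. To measure them, let $x$ be the endpoint of a rollout of $\mu$ from a state drawn from $\rho_1$ and a uniform action. Define
\[
\|e\|_\mu=\bigl(\E\,e(x)^2\bigr)^{1/2},\qquad\|e\|_\circ=\sup_\mu\|e\|_\mu,
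\]
\[
\Dsoft=\inf_{\pi\in\bar\Pi}\|\lsoft-\log\pi\|_\circ,\qquad\Dgap=\inf_{\pi\in\bar\Pi}\|\lgap-\log\pi\|_\circ .
\]
Each error concerns one fixed function and can only decrease when the class grows. If $\pi_\lambda^*\in\bar\Pi$, then $\Dsoft=0$. We always have $\|e\|_\circ\le\|e\|_\infty$. In terms of the coefficients of \citet{jiang2018}, we also have $\|e\|_\circ^2\le(1-\gamma)\sum_m\gamma^mA_m'\int\max_ae(s,a)^2\rho_0(ds)$.

\begin{lemma}[Propagation of Approximation Error]
\label{lem:approx}
Let $\ell^*\in\{\lsoft,\lgap\}$, let $\pi\in\bar\Pi$, let $\mu$ be any policy, and put $y=H\sqrt{\nA B}\,\|\ell^*-\log\pi\|_\mu$.
\begin{enumerate}[label=(\alph*)]
\item We have $\cR_\mu(\log\pi)\le y^2$.
\item If $\ell^*=\lsoft$ and $\pi^\dagger=\pi_\lambda^*$ is covered, then $\cK(\pi)\le y^2/4$.
\item If $\ell^*=\lgap$ and $\pi^\dagger=\pi^*$ is covered, then $\cK(\pi)\le y$.
\end{enumerate}
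\end{lemma}

It remains to control the excess loss.

\begin{lemma}[Sampling and Optimization Error]
\label{lem:sample}
There is an absolute constant $C_1$ with the following property. Let $\eta>0$ and $\delta\in(0,1)$. Suppose that
\[
N\ge C_1(M/\eta)^2\bigl[D+\log(2/\delta)\bigr]
\]
and, if boosted fit is used, that $I\ge8M/\eta$. Then, conditionally on the earlier iterations, with probability at least $1-\delta$,
\[
\cL_{\pi_k}(\ell_{k+1})\le\inf_{\pi\in\bar\Pi}\cL_{\pi_k}(\log\pi)+\eta .
\]
\end{lemma}

Combining the four lemmas gives our main result.

\begin{theorem}
\label{thm:main}
Let $N$ and $I$ satisfy the conditions of Lemma~\ref{lem:sample} with $\delta/K$ in place of $\delta$. With either version of $\mathtt{Fit}$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item If $\pi_\lambda^*$ is covered, then
\[
\|V^*-V^{\pi_K}\|_{1,\nu}\le\|V^*-V^{\pi_\lambda^*}\|_{1,\nu}+\Vmax\Bigl[\tfrac32H\sqrt{\nA B}\;\Dsoft+\sqrt{2^{-K}H\log\nA}+\sqrt\eta\Bigr].
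\]
The first term on the right is at most $\lambda H\log\nA$.
\item If some deterministic optimal policy $\pi^*$ is covered, then
\[
\|V^*-V^{\pi_K}\|_{1,\nu}\le\Vmax\Bigl[4H\sqrt{\nA B}\;\Dgap+2^{-K}H\log\nA+2\eta\Bigr].
\]
\end{enumerate}
The algorithm makes $5HNK$ simulator calls in expectation. With boosted fit, it solves $IK$ regression problems.
\end{theorem}

\noindent\textbf{Sample Size.} In part (a), take $\eta=(\epsilon/\Vmax)^2$ and a logarithmic $K$. The last two terms are then $O(\epsilon)$, and the total number of rollouts is
\[
\tilde O\bigl(\nA^2B^2H^4W^4D\,(\Vmax/\epsilon)^4\bigr).
\]
In part (b), $\eta=\epsilon/\Vmax$ suffices and the last exponent becomes $2$. The regression step behind \eqref{eq:old} alone uses on the order of $(B_\gamma B_\gamma'\Vmax/\epsilon)^4$ rollouts, before any tree search. Our counts do depend on the temperature through $W$. Taking $\lambda$ proportional to $\epsilon$ in part (a), with $L$ of order $1/\lambda$, costs four more powers of $1/\epsilon$.

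\medskip\noindent\textbf{Ties.} Suppose that $\bar\Pi$ has the form \eqref{eq:scores} and that some score equals $Q^*$ up to a function of the state. For that score, $\lgap-\log\pi=\log\sum_a\exp\lgap(s,a)$. Let $\Delta(s)$ be the difference between the two largest entries of $Q^*(s,\cdot)$, and let $F(t)=\|\mathbf 1\{\Delta<t\}\|_\circ^2$. For every $t>0$,
\[
\Dgap\le\sqrt{F(t)}\,\log\nA+\nA\,e^{-t/\lambda}.
\]
So part (b) reaches any accuracy at polynomial cost when $F(t)$ decays like a power of $t$. If $\Delta$ is bounded below, then $1/\lambda$ need only be logarithmic in $1/\epsilon$, and $\tilde O(\epsilon^{-2})$ rollouts suffice. When more policies are covered, no condition on ties is needed.

\begin{theorem}
\label{thm:all}
Let $\epsilon\in(0,\Vmax]$ and $\kappa=\sqrt{8\nA BH^3}$, and set
\[
\lambda=\min\Bigl\{\frac{\epsilon}{4\kappa\log\nA},\ \frac{\epsilon^2}{256H^2\Vmax}\Bigr\}.
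\]
Let $\bar\Pi$ be given by \eqref{eq:scores}, and suppose that $\pi^*$ and all members of $\bar\Pi$ are covered. Use exact fit with $K=1$ and $N\ge C_2(\kappa\Vmax/\epsilon)^4[D+\log(2/\delta)]$, where $C_2$ is an absolute constant. Then, with probability at least $1-\delta$,
\[
\|V^*-V^{\pi_1}\|_{1,\nu}\le\kappa\inf_{q\in\bar{\mathcal Q}}\|\spn(q-Q^*)\|_\circ+\epsilon,
\]
where the span is taken over actions at each state.
\end{theorem}

The extra coverage in Theorem~\ref{thm:all} cannot be dropped. For the same reason, ties must contribute to the bound in Theorem~\ref{thm:main}(b).

\begin{proposition}
\label{prop:ties}
For each $n\ge2$, there is a family of two-action MDPs with $H=n+1$ and common $\nu$ and $\rho_1$, together with a class $\bar{\mathcal Q}$ of size $2^n$, such that the following hold. In every member, $Q^*\in\bar{\mathcal Q}$ and some $\pi^*$ is covered with $B=2H$. Every algorithm that makes at most $2^{n-2}$ simulator calls returns, on some member, a policy with expected suboptimality at least $3\Vmax/64$.
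\end{proposition}

\noindent\textbf{Relation to the Earlier Bound.} Our errors and those in \eqref{eq:old} use different classes and norms, and we do not claim a numerical inequality between them when both are positive. However, when $\rho_0\ll\rho_1$ (for instance when $\rho_0=\rho_1$), the error term in Theorem~\ref{thm:all} vanishes whenever the errors in \eqref{eq:old} do.

\begin{proposition}
\label{prop:contain}
Suppose $A_1'<\infty$, $\rho_0\ll\rho_1$, and $\mathbb D_0=\mathbb D_1^d=0$ for some $d\ge1$. Then the scores $q_f(s,a)=(T_af)(s)$, $f\in\bar{\mathcal F}$, satisfy $\inf_f\|\spn(q_f-Q^*)\|_\circ=0$.
\end{proposition}

Evaluating these scores requires one-step expectations from the model. By Jensen's inequality, their worst-case Rademacher averages are at most those of $\bar{\mathcal F}$.

\medskip\noindent\textbf{Search Depth and Feedback.} Our trees branch only at the root. Deeper search in the original algorithm is no substitute for the correction. With exact values and expectations, that algorithm chooses $\pi'$ to minimize $\|T^dV^\pi-T_{\pi'}V^\pi\|_{1,\rho_1}$. Since $T^dV^\pi\ge T_{\pi'}V^\pi$, it simply maximizes $\int T_{\pi'}V^\pi d\rho_1$, whatever $d$ is.

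Take three states, the third absorbing with zero reward, and start in the first. There, action $0$ pays $1/2$ and moves to the third state, while action $1$ pays nothing and moves to the second. In the second state, action $a$ pays $a$ and moves to the third. Let $\gamma=3/4$ and $\rho_0=\rho_1=(3/5,1/5,1/5)$, and let the class consist of the two constant policies. Starting from policy $0$, the two candidates score $3/10$ and $1/5$. The original algorithm therefore keeps policy $0$ forever and loses $1/4$, although policy $1$ is optimal. Theorem~\ref{thm:all} has zero approximation error here for any score class containing $Q^*$.

Feedback is what makes Theorem~\ref{thm:main}(a) linear in the approximation error. Suppose that $\omega^{\pi_\lambda^*}\le B_*\rho_1$, and run one iteration with $B\ge B_*$. On the event of Lemma~\ref{lem:sample}, Lemmas~\ref{lem:contract} and~\ref{lem:approx} give
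\[
\cK(\pi_1)\le\frac{B_*}{2B}H\log\nA+\frac94\nA BH^2u^2+\eta,\qquad u=\inf_{\pi\in\bar\Pi}\|\lsoft-\log\pi\|_{\pi_0}.
\]
This involves the error under uniformly random rollouts only. But optimizing over $B$ yields a performance bound of order $\sqrt u$.

\section{Case Study: Self-Play in Turn-Based Games}
Suppose that each state has a known sign $\varsigma(s)$. A maximizing player moves where $\varsigma=1$ and a minimizing player moves where $\varsigma=-1$. The game value $V^*$ is the bounded solution of $\varsigma V^*=\max_a\varsigma\,T_aV^*$, and $Q^*(s,a)=(T_aV^*)(s)$ as before. A policy now prescribes the moves of both players. Its \emph{duality gap} is the supremum of $J_r(\pi^+)-J_r(\pi^-)$, where $\pi^+$ differs from it only at the maximizer's states and $\pi^-$ only at the minimizer's.

We make one change to the algorithm: the corrected reward becomes $c_\ell=r/\lambda-\varsigma\ell$.

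\begin{theorem}
\label{thm:game}
Suppose that every policy is covered, and choose $\bar\Pi$, $\mathtt{Fit}$ and the parameters as in Theorem~\ref{thm:all}. With probability at least $1-\delta$, the duality gap of $\pi_1$ is at most
\[
\kappa\inf_{q\in\bar{\mathcal Q}}\|\spn(q-\varsigma Q^*)\|_\circ+\tfrac54\,\epsilon .
\]
\end{theorem}

Thus it is enough to represent how much each move loses against the best move. Neither the value of a position nor any best response has to be represented.

\section{Conclusion \& Future Work}
With corrected rollouts, feedback-based tree search learns a regularized optimal policy whenever that policy is representable and covered. The method does rely on log-probabilities, including those of unlikely actions, and it gives no guarantee for a class that merely contains a deterministic optimal policy. We have not shown that our exponents are optimal. Two further questions remain: whether Theorems~\ref{thm:all} and~\ref{thm:game} can be achieved with regression calls alone, and how little coverage suffices in games.

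\begin{thebibliography}{99}
\small
\bibitem[Anthony et al.(2017)]{anthony2017} T.~Anthony, Z.~Tian, and D.~Barber. Thinking fast and slow with deep learning and tree search. \emph{NeurIPS}, 2017.
\bibitem[Bagnell et al.(2003)]{bagnell2003} J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem[Baird(1995)]{baird1995} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Chen and Jiang(2022)]{chen2022} J.~Chen and N.~Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. \emph{UAI}, 2022.
\bibitem[Efroni et al.(2019)]{efroni2019} Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor. How to combine tree-search methods in reinforcement learning. \emph{AAAI}, 2019.
\bibitem[Foster et al.(2024)]{foster2024} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
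\bibitem[Foster et al.(2025)]{foster2025} D.~J. Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \emph{COLT}, 2025.
\bibitem[Gao et al.(2025)]{gao2025} Z.~Gao, W.~Zhan, J.~D. Chang, G.~Swamy, K.~Brantley, J.~D. Lee, and W.~Sun. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. \emph{ICLR}, 2025.
\bibitem[Jaggi(2013)]{jaggi2013} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Jiang et al.(2018)]{jiang2018} D.~R. Jiang, E.~Ekwedike, and H.~Liu. Feedback-based tree search for reinforcement learning. \emph{ICML}, 2018.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Krishnamurthy et al.(2025)]{krishnamurthy2025} A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
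\bibitem[Li(2026)]{li2026} G.~Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem[Liu et al.(2024)]{liu2024} Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet, and Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. \emph{NeurIPS}, 2024.
\bibitem[Maurer(2016)]{maurer2016} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem[Mhammedi et al.(2024)]{mhammedi2024} Z.~Mhammedi, D.~J. Foster, and A.~Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
\bibitem[Mohri et al.(2012)]{mohri2012} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2012.
\bibitem[Murphy(2003)]{murphy2003} S.~A. Murphy. Optimal dynamic treatment regimes. \emph{Journal of the Royal Statistical Society B}, 65(2), 2003.
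\bibitem[Nachum et al.(2017)]{nachum2017} O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem[Ng et al.(1999)]{ng1999} A.~Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem[Robins(2004)]{robins2004} J.~M. Robins. Optimal structural nested models for optimal sequential decisions. \emph{Proceedings of the Second Seattle Symposium in Biostatistics}, 2004.
\bibitem[Scherrer(2014)]{scherrer2014} B.~Scherrer. Approximate policy iteration schemes: A comparison. \emph{ICML}, 2014.
\bibitem[Silver et al.(2017)]{silver2017} D.~Silver et al. Mastering the game of Go without human knowledge. \emph{Nature}, 550, 2017.
\bibitem[Uehara et al.(2023)]{uehara2023} M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Offline minimax soft-Q-learning under realizability and partial coverage. \emph{NeurIPS}, 2023.
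\bibitem[Winnicki et al.(2021)]{winnicki2021} A.~Winnicki, J.~Lubars, M.~Livesay, and R.~Srikant. The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation. arXiv:2109.13419, 2021.
\bibitem[Xie et al.(2024)]{xie2024} T.~Xie, D.~J. Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah, and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv preprint, 2024.
\bibitem[Zhan et al.(2022)]{zhan2022} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}

\section{Outline}
Sections~\ref{p:perf}--\ref{p:approx} prove the three deterministic lemmas, and Section~\ref{p:sample} treats sampling and optimization. Theorem~\ref{thm:main} is proved in Section~\ref{p:main}. Sections~\ref{p:all}--\ref{p:game} prove the remaining results in the order in which they were stated.

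\section{Proofs}
We write $\omega^\dagger$ for $\omega^{\pi^\dagger}$ and $\mathrm{TV}$ for total variation distance. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\kl/2}$. For distributions $\alpha,\beta$ on $\mathcal A$ and $u\in\mathbb R^{\mathcal A}$, we have
\begin{equation}
\Bigl|\sum_a(\alpha_a-\beta_a)u_a\Bigr|\le\mathrm{TV}(\alpha,\beta)\,\spn(u)\le\min\Bigl\{\sqrt{\kl(\alpha\|\beta)\,v(u)},\ \sqrt{2v(u)}\Bigr\},
\label{eq:tv}
\end{equation}
where the second step uses \eqref{eq:v}.

\subsection{Proof of Lemma~\ref{lem:perf}}\label{p:perf}
Let $\mathbf P^\pi$ be the law of $(\tau,s_0,a_0,\dots,s_\tau,a_\tau)$ when $s_0\sim\nu$, all actions follow $\pi$, and $\tau$ is the independent geometric time. Since $\mathbf P(\tau\ge t)=\gamma^t$, the chain rule gives
\[
\kl(\mathbf P^{\pi^\dagger}\|\mathbf P^\pi)=\sum_{t\ge0}\gamma^t\,\E^{\pi^\dagger}\kl\bigl(\pi^\dagger(\cdot|s_t)\,\|\,\pi(\cdot|s_t)\bigr)=\cK(\pi).
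\]
The value $J_r(\pi)$ is the mean under $\mathbf P^\pi$ of $Hr(s_\tau,a_\tau)\in[0,\Vmax]$. Pinsker's inequality gives the first claim.

If $\pi^\dagger$ is deterministic, the total variation distance between the two action distributions at $s$ is $1-\pi(\pi^\dagger(s)|s)$. This is at most $-\log\pi(\pi^\dagger(s)|s)$, which is their divergence. The second claim follows from \eqref{eq:pdl}, the first inequality in \eqref{eq:tv}, and $\spn Q_r^\pi(s,\cdot)\le\Vmax$. \qed

\subsection{Proof of Lemma~\ref{lem:contract}}
We may assume $\cK(\mu)<\infty$. Let $g\in\mathcal H$. Apply \eqref{eq:pdl} to the reward $c_g$, and then use \eqref{eq:tv} and the inequality $\sqrt{xy}\le\theta x/4+y/\theta$:
\[
\bigl|J_{c_g}(\pi^\dagger)-J_{c_g}(\mu)\bigr|
\le\frac\theta4\cK(\mu)+\frac1\theta\int v\bigl(Q_{c_g}^\mu(s,\cdot)\bigr)\,\omega^\dagger(ds)
\le\frac\theta4\cK(\mu)+\cR_\mu(g).
\]
Put $\Gamma=[J_r(\pi^\dagger)-J_r(\mu)]/\lambda$. The expression inside the absolute value equals $\Gamma-J_g(\pi^\dagger)+J_g(\mu)$. Using the upper bound for $g=\ell$ and the lower bound for $g=\log\pi$, we obtain
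\begin{align*}
\Gamma-J_\ell(\pi^\dagger)&\le\cL_\mu(\ell)+\tfrac\theta4\cK(\mu),\\
\Gamma-J_{\log\pi}(\pi^\dagger)&\ge\cL_\mu(\log\pi)-2\cR_\mu(\log\pi)-\tfrac\theta4\cK(\mu).
\end{align*}
Subtraction eliminates $\Gamma$:
\begin{equation}
J_{\log\pi}(\pi^\dagger)-J_\ell(\pi^\dagger)\le\tfrac\theta2\cK(\mu)+\cL_\mu(\ell)-\cL_\mu(\log\pi)+2\cR_\mu(\log\pi).
\label{eq:sub}
\end{equation}
Since $\ell$ is a convex combination of log-probabilities, Jensen's inequality gives $\sum_ae^{\ell(s,a)}\le1$. Hence $\pi'=\softmax(\ell)$ satisfies $\log\pi'\ge\ell$, and
\[
\cK(\pi')-\cK(\pi)=J_{\log\pi}(\pi^\dagger)-J_{\log\pi'}(\pi^\dagger)\le J_{\log\pi}(\pi^\dagger)-J_\ell(\pi^\dagger).
\]
Combining this with \eqref{eq:sub} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{p:approx}
Let $e=\ell^*-\log\pi$, so that $c_{\log\pi}=c_{\ell^*}+e$. By \eqref{eq:tele}, $Q_{c_{\ell^*}}^\mu(s,a)$ does not depend on $a$, and $v$ is unchanged by adding a constant. With $x$ denoting the rollout endpoint, \eqref{eq:v} and Jensen's inequality give
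\[
v\bigl(Q^\mu_{c_{\log\pi}}(s,\cdot)\bigr)\le\sum_aQ_e^\mu(s,a)^2\le H^2\sum_a\E\bigl[e(x)^2\,\big|\,s_0=s,\ a_0=a\bigr].
\]
Integrating against $B\rho_1$ proves (a).

The event $\tau=0$ has probability $1/H$, so $\int\sum_ae(s,a)^2\rho_1(ds)\le\nA H\|e\|_\mu^2$. If $\pi^\dagger$ is covered, it follows that
\begin{equation}
\int\sum_ae(s,a)^2\,\omega^\dagger(ds)\le\nA BH\|e\|_\mu^2=y^2/H.
\label{eq:root}
\end{equation}

For (b), fix $s$ and let $a\sim\pi_\lambda^*(\cdot|s)$. The divergence at $s$ equals $\E\,e(s,a)$, and $\E\exp(-e(s,a))=1$. Hoeffding's lemma gives $0=\log\E\exp(-e(s,a))\le-\E\,e(s,a)+\spn(e(s,\cdot))^2/8$. By \eqref{eq:v}, the divergence at $s$ is therefore at most $\frac14\sum_ae(s,a)^2$. Now apply \eqref{eq:root} and $H\ge1$.

For (c), note that $\lgap(s,\pi^*(s))=0$. The divergence at $s$ is thus $-\log\pi(\pi^*(s)|s)=e(s,\pi^*(s))$. Since $\omega^\dagger$ has mass $H$, the Cauchy--Schwarz inequality and \eqref{eq:root} give $\cK(\pi)\le\sqrt{H\cdot y^2/H}=y$. \qed

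\subsection{Proof of Lemma~\ref{lem:sample}}\label{p:sample}
Condition on the earlier iterations, and write $\mu=\pi_k$, $\cL=\cL_\mu$ and $\hat\cL=\hat\cL_k$. The summands of $\hat\cL(\ell)$ are independent copies of
\[
\phi_\ell=-H\ell(x_0)+\tfrac12\nA BH^2\,u_\ell u'_\ell,\qquad u_\ell=c_\ell(x_1)-c_\ell(x_2),\quad u'_\ell=c_\ell(x_3)-c_\ell(x_4).
\]
Given the root $s$ and the actions $a,b$, the variables $Hu_\ell$ and $Hu'_\ell$ are independent, each with mean $Q^\mu_{c_\ell}(s,a)-Q^\mu_{c_\ell}(s,b)$. The identity in \eqref{eq:v} then shows that $\E\phi_\ell=\cL(\ell)$.

\emph{Uniform convergence.} We use the following standard facts about Rademacher averages, defined without absolute values as in Assumption~\ref{as:class} \citep{mohri2012}. They are subadditive over sums of classes. They are unchanged by negation, by adding a fixed function, and by taking convex hulls. Composition with a $\beta$-Lipschitz function multiplies them by at most $\beta$. Finally, suppose that a class takes values in an interval of length $b$ and has Rademacher average at most $\mathfrak R$ on every sample of size $N$. Then, with probability at least $1-\delta$, all its empirical means are within $2\mathfrak R+b\sqrt{\log(2/\delta)/(2N)}$ of their expectations.

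For $\ell\in\mathcal H$, the function $c_\ell$ takes values in a fixed interval of length $W$, so $|u_\ell|,|u'_\ell|\le W$. Each of the classes $\{u_\ell+u'_\ell\}$ and $\{u_\ell-u'_\ell\}$ has Rademacher average at most $4L\sqrt{D/N}$. We have $uu'=(u+u')^2/4-(u-u')^2/4$, and $t\mapsto t^2/4$ is $W$-Lipschitz on $[-2W,2W]$. Hence $\{u_\ell u'_\ell\}$ has average at most $8WL\sqrt{D/N}$.

Necessarily $W\ge L\ge\log\nA$, so $\nA W\ge1$ and $HL\le M$. It follows that $\{\phi_\ell\}$ takes values in $[-M/2,3M/2]$ and has average at most $5M\sqrt{D/N}$. If $C_1$ is large enough, then with probability at least $1-\delta$,
\begin{equation}
\sup_{\ell\in\mathcal H}|\hat\cL(\ell)-\cL(\ell)|\le10M\sqrt{D/N}+M\sqrt{2\log(2/\delta)/N}\le\xi:=\eta/32.
\label{eq:unif}
\end{equation}
On this event, exact fit has excess loss at most $2\xi\le\eta$.

\emph{Boosted fit.} The empirical loss need not be convex, so we track $\cL$ instead. Every quadratic function $F$ satisfies
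\[
\nabla F(g)[g'-g]=4F\bigl(\tfrac{g+g'}2\bigr)-3F(g)-F(g').
\]
Apply this to $F=\hat\cL-\cL$. By \eqref{eq:unif}, the directional derivatives of $\hat\cL$ and $\cL$ differ by at most $8\xi$ for all $g,g'\in\mathcal H$. Fix $g=\log\pi$ with $\pi\in\bar\Pi$. The choice of $g_j'$ and the convexity of $\cL$ give
\[
\nabla\cL(g_j)[g_j'-g_j]\le\nabla\cL(g_j)[g-g_j]+16\xi\le\cL(g)-\cL(g_j)+16\xi .
\]
The quadratic coefficient of $\cL$ in the direction $g_j'-g_j$ is
\[
B\int v\bigl(Q^\mu_{g_j'-g_j}(s,\cdot)\bigr)\rho_1(ds)\le\nA BH^2L^2\le M.
\]
So $G_j=\cL(g_j)-\cL(g)-16\xi$ satisfies
\[
G_{j+1}\le\frac j{j+2}\,G_j+\frac{4M}{(j+2)^2}.
\]
This gives $G_1\le M$. Since $(j+1)(j+3)\le(j+2)^2$, induction yields $G_j\le4M/(j+2)$ for all $j\ge1$. Hence $\cL(g_I)-\cL(g)\le16\xi+4M/I\le\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{p:main}
By a union bound, the conclusion of Lemma~\ref{lem:sample} holds in all $K$ iterations with probability at least $1-\delta$. Work on this event. Fix $\pi\in\bar\Pi$, and let $y=H\sqrt{\nA B}\,\|\ell^*-\log\pi\|_\circ$ for the relevant target $\ell^*$. Lemma~\ref{lem:contract} with $\theta=1$ and Lemma~\ref{lem:approx}(a) give
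\[
\cK(\pi_{k+1})\le\tfrac12\cK(\pi_k)+\eta+\cK(\pi)+2y^2 .
\]
Since $\pi_0$ is uniform, $\cK(\pi_0)\le H\log\nA$. Therefore
\begin{equation}
\cK(\pi_K)\le2^{-K}H\log\nA+2\eta+2\cK(\pi)+4y^2 .
\label{eq:rec}
\end{equation}

For (a), take $\pi^\dagger=\pi_\lambda^*$. By Lemma~\ref{lem:approx}(b), the last two terms of \eqref{eq:rec} sum to at most $9y^2/2$. Lemma~\ref{lem:perf} then gives
\[
J_r(\pi_\lambda^*)-J_r(\pi_K)\le\Vmax\Bigl[\sqrt{2^{-K}H\log\nA}+\sqrt\eta+\tfrac32y\Bigr],
\]
and we take the infimum over $\pi$. To bound the regularization bias, note from \eqref{eq:tele} that $J_r(\mu)-\lambda J_{\lsoft}(\mu)$ is the same for all policies $\mu$. We have $J_{\lsoft}(\pi^*)\le0$. Also $-J_{\lsoft}(\pi_\lambda^*)\le H\log\nA$, because it is a discounted sum of entropies. Hence $J_r(\pi^*)-J_r(\pi_\lambda^*)\le\lambda H\log\nA$.

For (b), take $\pi^\dagger=\pi^*$. By Lemma~\ref{lem:approx}(c), the last two terms of \eqref{eq:rec} sum to at most $2y+4y^2$. If $y\le1/2$, this is at most $4y$, and the second claim of Lemma~\ref{lem:perf} gives
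\[
J_r(\pi^*)-J_r(\pi_K)\le\Vmax\bigl[4y+2^{-K}H\log\nA+2\eta\bigr].
\]
If $y>1/2$, the same inequality holds trivially. We again take the infimum over $\pi$.

Each iteration uses $5N$ rollouts, and boosted fit uses $I$ regressions. This gives the stated costs. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{p:all}
We have $\kappa\ge H\ge1$, so $\lambda\log\nA\le\Vmax$. This gives $\lambda L\le2\Vmax$ and $\lambda W\le3\Vmax$. Put $\eta=\epsilon^2/(128H\lambda^2)$. Then $M/\eta=16\kappa^2(\lambda W)^2/\epsilon^2$, so Lemma~\ref{lem:sample} applies if $C_2$ is large enough. Work on its event, and write $\mu=\pi_0$, $\ell=\log\pi_1$ and $\mathbb G=\inf_q\|\spn(q-Q^*)\|_\circ$.

For $\pi=\softmax(q/\lambda)$, the function $\lambda\log\pi$ is within $\lambda\log\nA$ of $q-\max_aq$. In turn, $q-\max_aq$ is within $\spn(q-Q^*)$ of $Q^*-\max_aQ^*=\lambda\lgap$. Hence $\lambda\Dgap\le\mathbb G+\lambda\log\nA$. The log-likelihood term of $\cL_\mu$ always lies in $[0,HL]$, so Lemmas~\ref{lem:approx}(a) and~\ref{lem:sample} give
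\[
\cR_\mu(\ell)\le\cL_\mu(\ell)\le HL+\nA BH^2\,\Dgap^2+\eta .
\]
By the choice of $\lambda$ and $\eta$,
\begin{equation}
\lambda\sqrt{8H\cR_\mu(\ell)}\le4H\sqrt{\lambda\Vmax}+\kappa\,(\mathbb G+\lambda\log\nA)+\lambda\sqrt{8H\eta}\le\kappa\mathbb G+\tfrac34\epsilon .
\label{eq:small}
\end{equation}

For any covered policy $\pi'$, equations \eqref{eq:pdl} and \eqref{eq:tv} and the Cauchy--Schwarz inequality give $|J_{c_\ell}(\pi')-J_{c_\ell}(\mu)|\le\sqrt{2H\cR_\mu(\ell)}$. By \eqref{eq:small}, any two covered policies $\pi',\pi''$ therefore satisfy
\begin{equation}
\lambda J_{c_\ell}(\pi')-\lambda J_{c_\ell}(\pi'')\le\kappa\mathbb G+\tfrac34\epsilon .
\label{eq:flat}
\end{equation}
Since $\ell\le0$, we have $J_r(\pi^*)\le\lambda J_{c_\ell}(\pi^*)$. Since $-J_\ell(\pi_1)$ is a discounted sum of entropies, we have $\lambda J_{c_\ell}(\pi_1)\le J_r(\pi_1)+\lambda H\log\nA\le J_r(\pi_1)+\epsilon/4$. Applying \eqref{eq:flat} to $\pi^*$ and $\pi_1$ completes the proof. \qed

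\subsection{Proof of Proposition~\ref{prop:ties}}
Let $\gamma=n/(n+1)$ and $\Rmax=1$, so that $\Vmax=H$ and $\gamma^{n+1}\ge1/4$. The states are $2^n$ initial states, one safe state, and a complete binary tree of depth $n$. A member of the family is indexed by a leaf $w$ and by a bit $b(s)$ for each initial state $s$.

At an initial state $s$, action $b(s)$ leads to the safe state and the other action leads to the root of the tree. Inside the tree, the actions select children. The safe state and the leaves are absorbing. The safe state pays $\gamma^n$ per step, the leaf $w$ pays $1$ per step, and all other rewards are zero. Let $\nu$ be uniform on the initial states, and let $\rho_1$ be the equal mixture of $\nu$ and the point mass at the safe state.

At every initial state, both actions have $Q^*$-value $\gamma^{n+1}H$. Thus $Q^*$ depends only on $w$, and we let $\bar{\mathcal Q}$ consist of these $2^n$ functions. An optimal policy that always moves to the safe state is covered with $B=2H$.

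Draw $b$ and $w$ independently and uniformly. Consider the \emph{null run} of the algorithm, in which every leaf reports reward zero. It does not depend on $w$, and it coincides with the true run whenever $w$ lies in the set $U$ of leaves at which it makes no call. The budget implies $|U|\ge\frac34\,2^n$. Let $\beta$ be the probability that the output of the null run enters the tree, and let $h(w)$ be its probability of reaching $w$ from the root. For $w\in U$, the suboptimality is $\gamma^{n+1}H\beta\,(1-h(w))$. Since $\sum_wh(w)=1$, the average over $w$ is at least
\[
\gamma^{n+1}H\beta\,\frac{|U|-1}{2^n}\ge\frac{H\beta}8 .
\]
The null run makes no call at three quarters or more of the initial states. Given the run, their bits are still uniform, so $\E\beta\ge3/8$. The expected suboptimality, averaged over the family, is therefore at least $3H/64$. \qed

\subsection{Proof of Proposition~\ref{prop:contain}}
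For each action $a$, the law of a successor of $s\sim\rho_1$ under $a$ is absolutely continuous with respect to $\rho_0$, and hence with respect to $\rho_1$. It follows that the operators $T_a$, $T_\pi$ and $T$ preserve inequalities that hold $\rho_1$-almost everywhere (a.e.). It also follows that the endpoint state of any rollout from $\rho_1$ has a law that is absolutely continuous with respect to $\rho_1$.

We always have $T^dV^\pi\ge TV^\pi\ge T_{\pi'}V^\pi$. So $\mathbb D_1^d=0$ provides a sequence $\mu_j\in\bar\Pi_{\det}$ with $T_{\mu_{j+1}}V^{\mu_j}=TV^{\mu_j}\ge V^{\mu_j}$ a.e. Iterating $T_{\mu_{j+1}}$ gives $V^{\mu_{j+1}}\ge TV^{\mu_j}$ a.e. By induction, $0\le V^*-V^{\mu_j}\le\gamma^j\Vmax$ a.e.

Since $\mathbb D_0=0$, some $f_j\in\bar{\mathcal F}$ equals $V^{\mu_j}$ outside a $\rho_0$-null set. Then $0\le Q^*-q_{f_j}\le\gamma^{j+1}\Vmax$ a.e., for every action. Hence $\|\spn(q_{f_j}-Q^*)\|_\circ\le\gamma^{j+1}\Vmax\to0$. \qed

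\subsection{Proof of Theorem~\ref{thm:game}}\label{p:game}
The corrected reward now takes values in an interval of length $W=\Rmax/\lambda+2L$, and $\lambda W\le5\Vmax$. With this $W$, the proof of Lemma~\ref{lem:sample} is unchanged, because the fixed signs $\varsigma(s)$ can be absorbed into the Rademacher variables. We take $C_2$ large enough for this value of $W$.

Redefine the target as $\lgap=(\varsigma Q^*-\max_a\varsigma Q^*)/\lambda=\varsigma(Q^*-V^*)/\lambda$. Then $\lambda c_{\lgap}=r-Q^*+V^*$, so \eqref{eq:tele} holds for it with $V=V^*$. Moreover, $c_{\log\pi}=c_{\lgap}+\varsigma(\lgap-\log\pi)$, so Lemma~\ref{lem:approx}(a) holds with the same proof. The argument of Section~\ref{p:all}, with $\varsigma Q^*$ in place of $Q^*$, therefore gives \eqref{eq:flat} for $\ell=\log\pi_1$ and $\mathbb G=\inf_q\|\spn(q-\varsigma Q^*)\|_\circ$.

Let $\pi^+$ agree with $\pi_1$ at the minimizer's states. The correction $-\varsigma\ell$ is nonnegative at the maximizer's states. At the minimizer's states, its mean under $\pi^+$ is at least $-\log\nA$. Hence
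\[
J_r(\pi^+)\le\lambda J_{c_\ell}(\pi^+)+\lambda H\log\nA .
\]
In the same way, if $\pi^-$ agrees with $\pi_1$ at the maximizer's states, then
\[
J_r(\pi^-)\ge\lambda J_{c_\ell}(\pi^-)-\lambda H\log\nA .
\]
Both policies are covered, and $\lambda H\log\nA\le\epsilon/4$. Subtracting and applying \eqref{eq:flat} gives $J_r(\pi^+)-J_r(\pi^-)\le\kappa\mathbb G+\frac54\epsilon$. \qed

\end{document}
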